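# The Spectral Bundle Cutting Plane Algorithm without Strict Feasibility: Descent Step Bounds Independent of the Number of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg proved that the spectral bundle method, combined with a maximum violation oracle and the deletion of inactive cuts, solves semidefinite programs of constant trace that have finitely many inequalities and a strictly feasible point. We prove convergence under feasibility alone, and we make it quantitative. If the dual has an optimal solution, then after $N$ descent steps the dual gap, and the violation and objective error of an averaged primal matrix, are $O(\log N/N)$. The constants are explicit. They involve the $\ell_1$ norm of a dual solution, but neither the number of inequalities nor the order of the matrices. Examples show that the logarithm in the dual bound cannot be removed. With a threshold for inserting cuts, the same theorem holds for infinite bounded systems of inequalities. For finite feasible systems we also show that all cluster points of the unaveraged primal matrices of descent steps are optimal, and that the stability centers converge whenever a dual solution exists. This answers a question of Helmberg.

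**MSC 2020:** 90C22; 90C25, 90C34, 90C06

**Keywords:** cutting planes, dynamic bundle method, rate of convergence, semidefinite programming, semi-infinite programming, spectral bundle method

## 1 Introduction

Helmberg and Rendl [14] designed the spectral bundle method for semidefinite programs that are too large for interior point methods. Building on its extension to inequalities [13], Helmberg [12] combined it with a separation oracle, so that a relaxation can be tightened while it is being solved. The inequalities of interest are often exponentially many, and the algorithm holds only a few of them at a time. How much progress does it lose by ignoring the others?

The main theorem of [12], Theorem 4.8, asserts convergence for a finite system with a strictly feasible point. It gives no rate. Strict feasibility is used to keep the stability centers bounded, because the usual argument for bundle methods fails once inequalities are deleted. Remark 4.9 of [12] asks whether the centers are bounded as soon as some dual point is at least as good as all of them.

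The closest later works are those of Belloni and Sagastizábal [2] and Kiwiel [17]. The first proves primal and dual convergence of dynamic bundle methods for a wider class of separation procedures. The second admits inexact evaluations, inserts only sufficiently violated inequalities, and extends the spectral bundle method to weaker conditions on the oracles and on the primal problem. Both concern finite systems. We know [17] only from its abstract, and we claim no priority for the qualitative fact that strict feasibility can be weakened.

Rates are known when the set of dual variables is fixed. With constant weight, the proximal bundle method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ descent steps and $O(\varepsilon^{-3})$ iterations [16, 8]; see [18, 19] for recent refinements. Ding and Grimmer [9] obtain primal and dual rates for the spectral bundle method when both solution sets are nonempty and compact. Augmented Lagrangian methods without constraint qualification are analyzed in [1]. These results do not cover the generation and deletion of constraints. Dadush, Hojny, Huiberts, and Weltge [6] bound the number of separation calls of a different method, assuming that the feasible set contains a ball.

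Our main result, Theorem 3.5, is to our knowledge the first rate for a bundle method that generates and deletes dualized inequalities. Consider Helmberg's algorithm, unchanged, with weight $u$ and descent parameter $\kappa$, started at $0$. If $y^*$ is any minimizer of the dual function $f$, then the center $x_N$ after $N$ descent steps satisfies

$$
f(x_N)-f(y^*)\le \frac{1}{\kappa N}\Big(f(0)-f(y^*)+\frac u4\,\|y^*\|_1^2\,(1+\ln N)\Big).
$$

Bounds of the same order hold for an averaged primal matrix. The dual solution set may be unbounded, and the number of inequalities does not appear. Theorem 4.1 shows that the order $\log N/N$ is attained. Measured in descent steps, the worst case loss against a fixed set of constraints is therefore exactly a logarithmic factor.

If no dual solution exists, the dual values and the averaged matrices still approach optimality on every feasible problem. If cuts are inserted only above a threshold, Theorem 3.5 also covers infinite bounded systems. The total work is bounded in Corollary 3.6; that bound depends on the largest number of inequalities held at one time. For finite systems, Section 5 proves convergence without averaging and answers Helmberg's question affirmatively.

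The paper is organized as follows. We state the algorithm in §2 and prove the main theorem in §3. The lower bound is given in §4, and §5 treats the iterates for finite systems.

We write $S_n$ for the symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{tr}AB$, and $X\succeq0$ for positive semidefiniteness. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Further, $t_+=\max\{t,0\}$, $e_l$ is a unit vector, and $H_N=1+\frac12+\dots+\frac1N\le1+\ln N$.

## 2 The cutting plane algorithm

Let $a>0$ and $\mathcal W=\{X\in S_n: X\succeq0,\ \operatorname{tr}X=a\}$. For an index set $M$, finite or infinite, consider

$$
\text{(P)}\qquad f_*=\max\{\langle C,X\rangle : X\in\mathcal W,\ \ g_j(X):=b_j-\langle A_j,X\rangle\ge0\ \text{ for all } j\in M\}.
$$

We always assume that the system is *bounded*, meaning that

$$
G:=\sup\{|g_j(W)|: j\in M,\ W\in\mathcal W\}<\infty .
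$$

The $g_j$ then lie in a ball of radius $G$ in the space of affine functions on $\mathcal W$ with the maximum norm. This space has dimension $d=n(n+1)/2$. In particular, the *violation*

$$
v(W)=\sup_{j\in M}\,(-g_j(W))_+
$$

is convex and continuous on $\mathcal W$.

Let $Y$ be the set of nonnegative vectors in $\mathbb R^M$ with finite support. For finitely supported $y$ put

$$
\ell_W(y)=\langle C,W\rangle+\langle g(W),y\rangle,\qquad
f(y)=\max_{W\in\mathcal W}\ell_W(y)=\langle b,y\rangle+a\lambda_{\max}\Big(C-\sum_jy_jA_j\Big).
$$

The dual problem is to minimize $f$ over $Y$. We use weak duality in the form

$$
\langle C,W\rangle\le f(z)+\|z\|_1\,v(W)\qquad(W\in\mathcal W,\ z\in Y). \tag{1}
$$

**Definition 2.1** Let $0<\theta\le1$. Given $W\in\mathcal W$, a *$\theta$-oracle* either asserts that $v(W)=0$ or returns an index $j$ with $-g_j(W)\ge\theta v(W)>0$.

The algorithm keeps a finite working set $J\subseteq M$, a center $x\in Y$ supported in $J$, slacks $\eta\in\mathbb R^J_+$, and a model $\widehat{\mathcal W}\subseteq\mathcal W$. Its subproblem has the objective

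$$
\psi(W,\eta)=\langle C,W\rangle+\sum_{j\in J}\Big[(g_j(W)-\eta_j)x_j-\frac1{2u}(g_j(W)-\eta_j)^2\Big].
$$

**Algorithm 2.2**

*Input:* a finite set $J=J_0$, a center $x=x_0\in Y$ supported in $J$, a nonempty closed convex set $\widehat{\mathcal W}\subseteq\mathcal W$, and parameters $u>0$, $0<\kappa\le\bar\kappa<1$, $\kappa_{\rm M}\in(0,\infty]$, $\sigma\ge0$. Initially $\eta=0$.

*Step 1 (Subproblem).* Find a maximizer $W$ of $\psi(\cdot,\eta)$ over $\widehat{\mathcal W}$. Set $y_j=(x_j-g_j(W)/u)_+$ for $j\in J$ and $y_j=0$ otherwise. Set $\delta=f(x)-\ell_W(y)$.

*Step 2 (Separation).* Call the $\theta$-oracle at $W$. If it returns $j\notin J$ with $-g_j(W)>\sigma\sqrt{u\delta}$, add $j$ to $J$ with $\eta_j=0$ and go to Step 1.

*Step 3 (Slacks).* If $\delta=0$, stop. Set $\eta_j=(g_j(W)-ux_j)_+$ for $j\in J$. If $\max_{S\in\widehat{\mathcal W}}\ell_S(y)-\ell_W(y)>\kappa_{\rm M}\delta$, go to Step 1.

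*Step 4 (Descent test).* Find $S\in\mathcal W$ such that either

- (a) $f(x)-\ell_S(y)\le\bar\kappa\delta$ (null step), or
- (b) $\ell_S(y)=f(y)\le f(x)-\kappa\delta$ (descent step).

In case (b), replace $x$ by $y$ and delete from $J$ all $j$ with $\eta_j>0$.

*Step 5 (Model).* Replace $\widehat{\mathcal W}$ by any closed convex subset of $\mathcal W$ containing $W$ and $S$. Go to Step 1.

**Remarks 2.3** (i) For finite $M$, $\theta=1$ and $\sigma=0$, this is Algorithm 4.2 of [12] with stopping tolerance zero. Weaker oracles, and the idea of inserting only sufficiently violated cuts, appear in [2, 17]. We need a positive threshold only for infinite $M$.

(ii) Step 4 can always be carried out with $S=aww^T$, where $w$ is a unit eigenvector for the maximum eigenvalue in $f(y)$. Since $\eta_j>0$ implies $y_j=0$, the center remains supported in $J$ after deletion.

We call an execution of Steps 1 and 2 a *round*. A round is an *insertion* if it enlarges $J$, and *regular* otherwise. Put

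$$
c=\max\{1,\sigma\}/\theta ,
$$

so that $c=1$ for Helmberg's algorithm.

**Lemma 2.4** *In every round,*

$$
\delta\ge u\|x-y\|^2,\qquad -g_j(W)\le\sqrt{u\delta}\quad(j\in J), \tag{2}
$$

$$
f(x)-\langle C,W\rangle=\delta+u\langle x-y,y\rangle\le\delta+\sqrt{u\delta}\,\|x\|. \tag{3}
$$

*In every regular round,*

$$
v(W)\le c\sqrt{u\delta}. \tag{4}
$$

**Proof.** For $j\in J$ we have $u(x_j-y_j)=\min\{g_j(W),ux_j\}$, and this equals $g_j(W)$ if $y_j>0$. Hence

$$
\langle g(W),y\rangle=u\langle x-y,y\rangle,\qquad \langle g(W),x\rangle\ge u\langle x-y,x\rangle .
$$

The first relation gives the equation in (3). Together they give $\delta\ge\ell_W(x)-\ell_W(y)\ge u\|x-y\|^2$. The remaining parts of (2) and (3) follow from $-g_j(W)\le u(y_j-x_j)$ and $\langle x-y,y\rangle\le\langle x-y,x\rangle$.

In a regular round with $v(W)>0$, the returned index either lies in $J$ or has violation at most $\sigma\sqrt{u\delta}$. Thus $\theta v(W)\le\max\{1,\sigma\}\sqrt{u\delta}$. ■

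## 3 Convergence for an arbitrary number of inequalities

We first study the rounds at a fixed center. A *block* is a maximal sequence of consecutive regular rounds with the same center. The set $J$ is constant within a block. The next lemma adapts the standard null step estimate [13, 16]. Let $\beta=\min\{\kappa_{\rm M},1-\bar\kappa\}$.

**Lemma 3.1** *In an infinite block, $\delta\to0$. If all rounds of a block satisfy $0<\underline\delta\le\delta\le\bar\delta$, then their number is at most*

$$
1+\frac{2}{\beta^2}\Big(\frac{2Q}{\underline\delta}+\beta\ln\frac{2\bar\delta}{\underline\delta}\Big),\qquad Q=\frac{4|J|G^2}{u}.
$$

**Proof.** The vector $\eta$ given by the formula in Step 3 maximizes $\psi(W,\cdot)$ over $\mathbb R^J_+$, and $g_j(W)-\eta_j=u(x_j-y_j)$ for $j\in J$. By (2) and (3),

$$
\gamma:=f(x)-\psi(W,\eta)=\delta-\tfrac u2\|x-y\|^2\in[\delta/2,\delta].
$$

For $S\in\mathcal W$ and $\tau\in[0,1]$, expanding the square gives

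$$
\psi(W+\tau(S-W),\eta)=\psi(W,\eta)+\tau\big(\ell_S(y)-\ell_W(y)\big)-\frac{\tau^2}{2u}\sum_{j\in J}\big(g_j(S)-g_j(W)\big)^2. \tag{5}
$$

Suppose that the block has a further round, with value $\gamma'$. That round is reached from Step 3 or after a null step. In both cases its model contains $W$ and some $S$ with $\ell_S(y)-\ell_W(y)\ge\beta\delta\ge\beta\gamma$. So $\gamma'\le\gamma-\tau\beta\gamma+\tau^2Q/2$ for all $\tau\in[0,1]$. The choice $\tau=\beta\gamma/(Q+\beta\gamma)$ yields

$$
\gamma-\gamma'\ge\frac{\beta^2\gamma^2}{2(Q+\beta\gamma)} .
$$

This proves the first claim. For the second, the convex decreasing function $\Phi(\gamma)=Q/\gamma-\beta\ln\gamma$ satisfies $\Phi(\gamma')-\Phi(\gamma)\ge|\Phi'(\gamma)|(\gamma-\gamma')\ge\beta^2/2$. Sum this over the block and use $\underline\delta/2\le\gamma\le\bar\delta$. ■

For infinite $M$, a compactness argument in the manner of Kelley [15] limits the insertions.

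**Lemma 3.2** *Let $\sigma>1$ and $\nu>0$. At a fixed center, the number of insertions whose new inequality is violated by at least $\nu$ is at most*

$$
\Big(1+\frac{2G}{(1-1/\sigma)\nu}\Big)^{d}.
$$

**Proof.** Let $j$ be inserted at $W$ with violation $\nu_j\ge\nu$. By (2) and the test in Step 2, every $j'$ already in $J$ has $-g_{j'}(W)\le\sqrt{u\delta}<\nu_j/\sigma$. So $g_j$ and $g_{j'}$ are more than $(1-1/\sigma)\nu$ apart in the maximum norm. Nothing is deleted while the center is fixed. The claim is therefore the volume bound for separated points in a $d$-dimensional ball of radius $G$. ■

**Lemma 3.3** *Let $M$ be finite or $\sigma>1$. Suppose that there are only finitely many descent steps, and let $x$ be the last center. Then (P) is feasible and $f(x)=f_*$. Moreover, one of the following holds.*

1. *The algorithm stops, and the last $W$ is optimal.*
2. *There is an infinite block, and all cluster points of its matrices $W$ are optimal.*
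3. *There are infinitely many insertions, and all cluster points of their matrices $W$ are optimal. This requires $M$ to be infinite.*

**Proof.** If the algorithm stops, then $\delta=0$, and $v(W)=0$ by (4). In an infinite block, $\delta\to0$ and $v(W)\to0$ by Lemma 3.1 and (4). In the remaining case there are infinitely many insertions at $x$, so $M$ is infinite and $\sigma>1$. Their violations $\nu_j$ tend to zero by Lemma 3.2. Hence so do $\delta\le\nu_j^2/u$ and $v(W)\le\nu_j/\theta$.

Let $\bar W$ be the last matrix or one of the cluster points in question. It is feasible, and $f(x)\le\langle C,\bar W\rangle$ by (3). By (1), both $x$ and $\bar W$ are optimal. ■

We now number the descent steps by $i=0,1,\dots$. Step $i$ moves the center from $x_i$ to $x_{i+1}$, and $W_i$, $\delta_i$ are the data of its round. With $f_i=f(x_i)$ we have

$$
f_i-f_{i+1}\ge\kappa\delta_i>0. \tag{6}
$$

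Define

$$
\overline W_N=\frac1N\sum_{i<N}W_i,\qquad \mu_N=\frac{c^2uH_N}{\kappa N}.
$$

The usual analysis follows the distance from the centers to a dual solution. Here that distance is affected by the inequalities outside $J$. The distance to the origin is not, by (3), and we follow it instead. The omitted inequalities then enter only through $v(W_i)$, which can be charged to the decrease in (6). The weighted summation below is familiar from Güler's analysis of the proximal point method [11]. The pairing of a largest residual with an $\ell_1$ norm is familiar from greedy approximation [7].

**Lemma 3.4** *If at least $N\ge1$ descent steps are made, then*

$$
f_N-\langle C,\overline W_N\rangle+\frac{v(\overline W_N)^2}{\mu_N}+\frac{u}{2N}\|x_N\|^2\le\frac1N\Big(\frac u2\|x_0\|^2+\frac{f_0-f_N}{\kappa}\Big). \tag{7}
$$

**Proof.** We have $2\langle x_i-x_{i+1},x_{i+1}\rangle\le\|x_i\|^2-\|x_{i+1}\|^2$. Summing the equation in (3) and using (6) gives

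$$
\sum_{i<N}\big(f_i-\langle C,W_i\rangle\big)+\frac u2\|x_N\|^2\le\frac u2\|x_0\|^2+\frac{f_0-f_N}{\kappa}. \tag{8}
$$

By (6), (4), the Cauchy–Schwarz inequality, and the convexity of $v$,

$$
\begin{aligned}
\sum_{i<N}f_i-Nf_N&=\sum_{i<N}(i+1)(f_i-f_{i+1})\ \ge\ \frac{\kappa}{c^2u}\sum_{i<N}(i+1)\,v(W_i)^2\\
&\ge\frac{\kappa}{c^2uH_N}\Big(\sum_{i<N}v(W_i)\Big)^2\ \ge\ \frac{N\,v(\overline W_N)^2}{\mu_N}.
\end{aligned}
$$

Insert this in (8) and divide by $N$. ■

For feasible (P), call $R\ge0$ an *exact penalty* if

$$
\langle C,W\rangle\le f_*+R\,v(W)\qquad\text{for all }W\in\mathcal W. \tag{9}
$$

By (1), every $y^*\in Y$ with $f(y^*)=f_*$ gives the exact penalty $R=\|y^*\|_1$. The lemmas combine to give the main theorem.

**Theorem 3.5** *Let (P) be feasible with a bounded system of inequalities, and let $M$ be finite or $\sigma>1$. Put $E=\frac u2\|x_0\|^2+(f_0-f_*)/\kappa$. Every run of Algorithm 2.2 has the following properties.*

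*(a) If there are finitely many descent steps, then the last center has value $f_*$, and optimal matrices are obtained as in Lemma 3.3. Otherwise $f_N\downarrow f_*$, and all cluster points of $(\overline W_N)$ are optimal for (P).*

*(b) Let $R$ be an exact penalty, for example the $\ell_1$ norm of a dual optimal solution. After any number $N\ge1$ of descent steps,*

$$
f_N-f_*+\frac u{2N}\|x_N\|^2\le\frac1N\Big(E+\frac{c^2uR^2}{4\kappa}H_N\Big), \tag{10}
$$

$$
v(\overline W_N)\le\frac1N\Big(\frac{c^2uR}{\kappa}H_N+c\sqrt{\frac{uEH_N}{\kappa}}\Big), \tag{11}
$$

$$
-\frac EN\le\langle C,\overline W_N\rangle-f_*\le R\,v(\overline W_N). \tag{12}
$$

**Proof.** By (1), $f_N\ge f_*$. So the right hand side of (7) is at most $E/N$.

(a) By Lemma 3.3 we may assume that there are infinitely many descent steps. Since $\langle C,\cdot\rangle$ is bounded on $\mathcal W$, (7) gives $v(\overline W_N)^2=O(\mu_N)\to0$. Hence every cluster point $\bar W$ is feasible, and at least one exists by compactness. By (7) again,

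$$
f_*\le\lim f_N\le\langle C,\bar W\rangle\le f_*.
$$

In particular $\inf_Yf=f_*$ in all cases.

(b) Write $\bar v=v(\overline W_N)$. From (7) and (9),

$$
0\le f_N-f_*+\frac u{2N}\|x_N\|^2\le\frac EN+R\bar v-\frac{\bar v^2}{\mu_N}.
$$

The bound $R\bar v-\bar v^2/\mu_N\le\mu_NR^2/4$ gives (10). Nonnegativity of the right hand side gives $\bar v\le\mu_NR+\sqrt{\mu_NE/N}$, which is (11). The two inequalities in (12) follow from (7) and (9), respectively. ■

Each round requires one subproblem, one oracle call, and at most one evaluation in Step 4. The rounds can be counted as follows.

**Corollary 3.6** *In the setting of Theorem 3.5(b), let $0<\varepsilon<1/2$. A center with $f(x)\le f_*+\varepsilon$ is reached within*

$$
O\big(q^2\varepsilon^{-3}\ln^2(1/\varepsilon)\big)
$$

*rounds, where $q\ge1$ bounds $|J|$ up to that time. The implied constant depends only on $\theta$, the parameters of the algorithm, and upper bounds for $E$, $R$, $G$ and $a\|C\|$. If $\sigma>1$, then $q$ is itself bounded in terms of these quantities, $|J_0|$, $n$ and $\varepsilon$.*

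**Proof.** Put $\lambda=\ln(1/\varepsilon)$. By (10), there are $O(\lambda/\varepsilon)$ centers with gap above $\varepsilon$, and each has norm $O(\sqrt\lambda)$. In any round at such a center, (3) and (9) give

$$
\varepsilon<\delta+\sqrt{u\delta}\,\|x\|+R\,v(W). \tag{13}
$$

With (4), this gives $\delta=\Omega(\varepsilon^2/\lambda)$ in regular rounds. On the other hand, $|x_j-y_j|\le G/u$ for $j\in J$, so

$$
\delta=f(x)-\ell_W(x)+\langle g(W),x-y\rangle\le2a\|C\|+2G\sqrt q\,\|x\|+qG^2/u .
$$

By Lemma 3.1, each block has $O(q\lambda/\varepsilon^2)$ rounds. At each center there are at most $q$ insertions and $q+1$ blocks. This proves the bound on the rounds.

If $\sigma>1$, an insertion with violation $\nu$ has $\delta\le\nu^2/u$ and $v(W)\le\nu/\theta$. So (13) forces $\nu=\Omega(\varepsilon/\sqrt\lambda)$, and Lemma 3.2 bounds the number of insertions at each center. ■

**Remarks 3.7** (i) Suppose that (9) holds with $v(W)^\alpha$ in place of $v(W)$, where $0<\alpha\le1$. Then the same proof gives

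$$
f_N-f_*\le E/N+R\,(R\mu_N)^{\alpha/(2-\alpha)}.
$$

Every feasible finite system admits such $R$ and $\alpha$. This is the Łojasiewicz inequality [3, §2.6] for the continuous semialgebraic functions $(\langle C,\cdot\rangle-f_*)_+$ and $v$ on the compact set $\mathcal W$, the first of which vanishes wherever the second does. For finite systems the dual gap thus decays polynomially even if no dual solution exists.

(ii) Let (P) be infeasible, with $M$ finite or $\sigma>1$. Then $v_0=\min_{\mathcal W}v>0$, and Lemma 3.3 shows that there are infinitely many descent steps. By (4) and (6), each lowers $f$ by at least $\kappa v_0^2/(c^2u)$. Once $f_N<a\lambda_{\min}(C)$, the center certifies infeasibility by (1).

## 4 The logarithm cannot be removed

The examples in this section contain one inequality whose multiplier alone solves the dual. For a long time it is never the most violated one. Meanwhile the center collects about $\log N$ other multipliers, which it can afterwards reduce only slowly.

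**Theorem 4.1** *Let $0<\kappa<1$ and $N\ge128$. There is a feasible instance of (P) with diagonal data, $n=|M|=O(\log(N/\kappa))$, $a=1$, $G\le1$, $f(0)-f_*=\frac12$, and a dual optimal solution of $\ell_1$ norm $3$, together with a set $J_0$, for which the following holds. Every run of Algorithm 2.2 from $J_0$ and $x_0=0$, with $u=\theta=1$ and $\widehat{\mathcal W}=\mathcal W$ throughout, makes at least $N$ descent steps, and*

$$
f_N-f_*\ge\frac{\kappa\log_2N}{256\,N}.
$$

**Proof.** Let $K$ be the least positive integer with $\kappa K2^K\ge16N$. Then $K\ge9$. Put $n=K+1$, $M=\{0,\dots,K\}$, $J_0=\{1,\dots,K\}$, $b=0$, $\omega=2^{-K-1}/K$, and

$$
C=\sum_{l=1}^K2^{-l}e_le_l^T,\qquad A_0=\tfrac13C,\qquad A_l=2^{-l}e_le_l^T-\omega\,e_ne_n^T\quad(1\le l\le K).
$$

Then

$$
f(y)=\max\Big\{\max_{1\le l\le K}2^{-l}\big(1-\tfrac13y_0-y_l\big),\ \ \omega\sum_{l=1}^Ky_l\Big\}. \tag{14}
$$

The matrix $e_ne_n^T$ is feasible with value $0$, and $f(3,0,\dots,0)=0$. Thus $f_*=0$, and the instance has the stated data.

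Define $\xi(t)$ by $\xi_0(t)=0$ and $\xi_l(t)=(1-2^lt)_+$ for $l\ge1$. Then $x_0=\xi(\frac12)$. For $2^{-K-1}\le t\le\frac12$, the $l$-th term of (14) at $\xi(t)$ is $\min\{2^{-l},t\}$, and the last term is at most $2^{-K-1}$. So $f(\xi(t))=t$ in this range.

*Claim.* Suppose that $J=J_0$, $\eta=0$, and $x=\xi(t)$ with $t=\frac12$ or $2^{-K}<t\le\frac14$. Then the next round yields a descent step to some $\xi(t')$ with $t/2\le t'\le\min\{\frac14,\,t-4^{-K-1}\}$, and $J$ and $\eta$ are unchanged.

Define $t'<t$ by

$$
\sum_{l=1}^K2^l\Delta_l=1,\qquad\text{where }\Delta=\xi(t')-\xi(t)\ge0 .
$$

Let $2^{-k-1}<t\le2^{-k}$. As a function of $t-t'\ge0$, the sum is piecewise linear, vanishes at zero, and has slopes between $4^k$ and $4^{K+1}$. So $t'$ is well defined and $4^{-K-1}\le t-t'\le4^{-k}$. If $k\ge2$, then $4^{-k}<t/2$. If $t=\frac12$, then $t'=\frac14$. This proves the bounds on $t'$.

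The matrix $W'=\sum_{l=1}^K2^l\Delta_l\,e_le_l^T$ lies in $\mathcal W$ and satisfies

$$
-g_l(W')=\Delta_l\quad(l\ge1),\qquad -g_0(W')=\tfrac13\sum_l\Delta_l .
$$

Its candidate in Step 1 is $y=\xi(t')$, and its slacks in Step 3 are zero. Since $\Delta_l>0$ implies $2^{-l}>t'$, we have $\ell_{W'}(y)=t'=f(y)$. By (5), $W'$ maximizes $\psi(\cdot,0)$ over $\mathcal W$, and all maximizers have the same values $g_1,\dots,g_K$. They therefore also share $\langle C,\cdot\rangle$ and $g_0$. So the choice of maximizer in Step 1 does not affect what follows.

Let $k'\le K$ be the largest index with $2^{-k'}>t'$. Then $\Delta_l=0$ for $l>k'$. For $1\le l<k'$ we have $2^{-l}>2t'\ge t$, so $\Delta_l=2^l(t-t')$. Summing this geometric sequence shows that $\sum_l\Delta_l<3\max_l\Delta_l$. The oracle therefore returns an index in $J$. Finally, $\delta=t-t'>0$ and $\ell_{W'}(y)=f(y)$, which excludes both a return from Step 3 and a null step. The claim follows.

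By the claim, the run reaches a center $x_i=\xi(t)$ with $2^{-K-1}<t\le2^{-K}$, and all earlier centers have value above $2^{-K}$. The coordinates $1,\dots,K$ of $x_i$ sum to more than $K-2$. For any center $x_k$ with $i\le k\le N$, (2) and (6) give

$$
\|x_k-x_i\|^2\le N\sum_{l=i}^{k-1}\delta_l\le\frac{N2^{-K}}{\kappa}\le\frac K{16}.
$$

So the coordinates $1,\dots,K$ of $x_k$ sum to at least $K-2-K/4\ge K/2$. By (14), $f_k\ge\omega K/2=2^{-K-2}$.

Thus every center with index at most $N$ has value at least $2^{-K-2}$. By Lemma 3.3 none of them is the last center, so $x_N$ exists. The minimality of $K$ gives $2^{-K-2}>\kappa(K-1)/(128N)$. Also $4^{K-1}\ge K2^K/16\ge N$, so $K-1\ge\frac12\log_2N$. ■

**Remark 4.2** The center $x_i$ in this proof has norm at least $(K-2)/\sqrt K$. So the centers admit no bound in terms of $E$, $R$, $G$ and the parameters alone.

## 5 Convergence of the iterates for finite systems

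In this section $|M|=m<\infty$. In view of Lemma 3.3, we assume that there are infinitely many descent steps. Constants may now depend on the instance. Put

$$
r_i=\sqrt{\delta_i/u},\qquad p_i=\min\{g(W_i)/u,\ x_i\}\ \text{ (componentwise)},\qquad\chi=c\sqrt m .
$$

On the working set of step $i$, the vector $p_i$ agrees with $x_i-x_{i+1}$. Its other entries lie in $[-v(W_i)/u,0]$. By (2), (4) and (6),

$$
\|x_{i+1}-x_i\|\le r_i,\qquad\|p_i\|\le\chi r_i,\qquad f_i-f_{i+1}\ge\kappa ur_i^2. \tag{15}
$$

The function $h(w)=f(w)+G\sum_j(-w_j)_+$ is finite, convex and semialgebraic on $\mathbb R^m$, and it equals $f$ on $Y$. The entries of $g(W_i)-up_i$ lie in $[0,G]$, so $h(w)\ge\langle C,W_i\rangle+u\langle p_i,w\rangle$ for all $w$. By (3), $\langle C,W_i\rangle+u\langle p_i,x_i\rangle\ge f_i-\delta_i$. Therefore

$$
h(w)\ge f_i-ur_i^2+u\langle p_i,w-x_i\rangle\qquad(w\in\mathbb R^m). \tag{16}
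$$

We shall show that the length of the path of centers is at most linear in its radius, while (8) bounds the radius by the square root of the length. The first fact rests on the talweg argument of D'Acunto and Kurdyka [5]; see also [4]. We give the version we need.

It uses two standard results [10, Chapters 3, 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, for a semialgebraic family of functions on intervals there is a number $k$ such that each member, after removal of at most $k$ points, is $C^1$ and monotone on each remaining interval.

**Lemma 5.1** *Fix $z\in\mathbb R^m$. For $\rho>0$ let $T(\rho)=\max_{\|w-z\|\le\rho}h(w)-h(z)$, and for $0<t<T(\rho)$ let*

$$
s_\rho(t)=\min\{\|\zeta\|:\ \|w-z\|\le\rho,\ h(w)=h(z)+t,\ \zeta\in\partial h(w)\}.
$$

*There is a constant $\Gamma$ such that $\int_0^{T(\rho)}dt/s_\rho(t)\le\Gamma\rho$ for all $\rho>0$.*

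**Proof.** The minimum is taken over a nonempty compact set, and it is positive because $h(w)>h(z)$. Select minimizers $(w,\zeta)$ semialgebraically in $(\rho,t)$. For fixed $\rho$, each coordinate of $w(t)$ is $C^1$ and monotone on at most $k+1$ intervals that cover $(0,T(\rho))$ up to finitely many points, with $k$ independent of $\rho$. Hence $\int\|w'(t)\|\,dt\le2m(k+1)\rho$.

The function $\tau\mapsto h(w(\tau))-\langle\zeta(t),w(\tau)\rangle$ has a minimum at $\tau=t$. Wherever $w$ is differentiable, this gives $1=\langle\zeta(t),w'(t)\rangle\le s_\rho(t)\|w'(t)\|$. ■

The next lemma answers the question in [12, Remark 4.9].

**Lemma 5.2** *If some $z\in Y$ satisfies $f(z)\le f_i$ for all $i$, then $\sum_ir_i<\infty$ and $\sum_i(f_i-f(z))<\infty$. In particular, the centers are bounded.*

**Proof.** Put $t_i=f_i-f(z)>0$, $L_N=\sum_{i<N}r_i$, and $\rho_N=1+\max_{i\le N}\|x_i-z\|$. From (8), (1) and (4),

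$$
\sum_{i<N}t_i+\frac u2\|x_N\|^2\le\frac u2\|x_0\|^2+\frac{t_0}\kappa+cu\|z\|_1L_N. \tag{17}
$$

So $\rho_N=O(1+\sqrt{L_N})$. We now bound each $r_i$ with $i<N$.

If $ur_i^2>t_i/4$, then (15) gives $t_i-t_{i+1}\ge\kappa r_i\sqrt{ut_i}/2$. Hence

$$
r_i\le\frac4{\kappa\sqrt u}\big(\sqrt{t_i}-\sqrt{t_{i+1}}\big).
$$

Suppose instead that $ur_i^2\le t_i/4$. For $0<t\le t_i/2$, let $w$ be the projection of $x_i$ onto $\{h\le h(z)+t\}$. The point $z$ satisfies this inequality strictly, and $x_i$ violates it. So $h(w)=h(z)+t$, $\|w-z\|\le\rho_N$, and $x_i-w$ is a positive multiple of some $\zeta\in\partial h(w)$. By convexity and (16),

$$
\|\zeta\|\,\|x_i-w\|\le t_i-t\le ur_i^2+u\|p_i\|\,\|x_i-w\|.
$$

As $ur_i^2\le(t_i-t)/2$, we obtain $s_{\rho_N}(t)\le\|\zeta\|\le2u\|p_i\|\le2\chi ur_i$. With (15), this gives

$$
\int_{t_{i+1}/2}^{t_i/2}\frac{dt}{s_{\rho_N}(t)}\ge\frac{\kappa r_i}{4\chi}.
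$$

Summing over both cases and applying Lemma 5.1,

$$
L_N\le\frac4\kappa\Big(\sqrt{t_0/u}+\chi\Gamma\rho_N\Big)=O\big(1+\sqrt{L_N}\big).
$$

So $L_N$ is bounded, and (17) completes the proof. ■

To control every $W_i$ rather than an average, we show that $r_i$ is decreasing up to a constant factor.

**Lemma 5.3** *There is a constant $B$, depending only on $m$, $c$ and $\kappa$, such that $r_k\le Br_i$ whenever $i\le k$.*

**Proof.** Let $\Lambda=14\chi^2/\kappa^2$. By (15) and (16),

$$
\kappa r_{i+1}^2\le(f_i-f_{i+2})/u\le r_i^2+\chi r_i(r_i+r_{i+1}).
$$

If $r_{i+1}\ge r_i$, the right hand side is at most $3\chi r_ir_{i+1}$. So in all cases

$$
r_{i+1}\le\Lambda r_i. \tag{18}
$$

Fix $k$ and put $i_0=k$. As long as possible, let $i_{l+1}$ be the largest $i<i_l$ with $r_i\le r_{i_l}/\Lambda$. Let $i_P$ be the last index obtained. By induction, $r_i\ge r_{i_l}$ for $i_l\le i\le k$. By maximality and (18), $r_{i_{l+1}}\ge r_{i_l}/\Lambda^2$. Hence $r_i\ge\Lambda^{-2P-1}r_k$ for all $i\le k$, and it remains to bound $P$.

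For $i\le k$ put

$$
U_i=r_i+\dots+r_k,\qquad z_i=\frac{x_i-x_{k+1}}{U_i},\qquad D_i=\frac{f_i-f_{k+1}}u .
$$

Then $\|z_i\|\le1$, and (16) gives

$$
D_i\le r_i^2+U_i\langle p_i,z_i\rangle\le2\chi r_iU_i. \tag{19}
$$

Let $i=i_l$ and $j=i_{l'}$ with $1\le l<l'\le P$. Then $D_i\ge\kappa r_iU_i$ by (15), and $U_i\ge r_k\ge\Lambda r_i$. So (19) gives

$$
\langle p_i,z_i\rangle\ge(\kappa-1/\Lambda)\,r_i .
$$

Further, $\kappa r_iU_i\le D_i\le D_j\le2\chi r_iU_j/\Lambda$, which gives $U_i/U_j\le2\chi/(\kappa\Lambda)$. Applying (16) at $w=x_j$, we find

$$
\langle p_i,z_j\rangle=\frac{\langle p_i,x_j-x_i\rangle+U_i\langle p_i,z_i\rangle}{U_j}\le\frac{D_j+2\chi r_iU_i}{U_j}\le\frac{6\chi^2}{\kappa\Lambda}\,r_i .
$$

By the choice of $\Lambda$, it follows that $\langle p_i,z_i-z_j\rangle\ge\kappa r_i/2$, so $\|z_i-z_j\|\ge\kappa/(2\chi)$. The unit ball of $\mathbb R^m$ contains at most $(1+4\chi/\kappa)^m$ points with these mutual distances. This bounds $P$. ■

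**Theorem 5.4** *Let $M$ be finite and (P) feasible, and suppose that Algorithm 2.2 makes infinitely many descent steps.*

*(a) All cluster points of $(W_i)$ are optimal for (P).*

*(b) If the dual has an optimal solution, then $\sum_i\|x_{i+1}-x_i\|<\infty$ and the centers converge to a dual optimal solution. Each of $f_i-f_*$, $v(W_i)$ and $|\langle C,W_i\rangle-f_*|$ is then $o(1/i)$.*

*(c) If the dual has no optimal solution, then $\|x_i\|\to\infty$.*

**Proof.** By Theorem 3.5, $f_i\downarrow f_*$. By (3) and (4),

$$
v(W_i)\le cur_i,\qquad|f_i-\langle C,W_i\rangle|\le ur_i^2+ur_i\|x_{i+1}\|. \tag{20}
$$

(a) By (15), $\sum r_i^2<\infty$, and so $\|x_k\|=O(\sqrt k)$. Lemma 5.3 gives

$$
kr_k^2\le2B^2\sum_{k/2\le i\le k}r_i^2\to0.
$$

Hence both right hand sides in (20) tend to zero.

(b) Apply Lemma 5.2 with $z$ a dual optimal solution. The centers have finite length, and their limit has value $f_*$. The gaps $f_i-f_*$ are decreasing and summable, hence $o(1/i)$. By Lemma 5.3, $kr_k\le2B\sum_{k/2\le i\le k}r_i\to0$. The remaining estimates follow from (20).

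(c) Any cluster point of the centers would be a dual optimal solution. ■

**Remark 5.5** The estimates in Theorem 5.4(b) concern a fixed instance. By Theorem 4.1, not even an $O(1/i)$ bound on the dual gap holds uniformly over instances with bounded $E$, $R$ and $G$. The bound on $q$ obtained in Corollary 3.6 is exponential in $d$. We do not know whether Algorithm 2.2 admits one that is polynomial in $n$ and $1/\varepsilon$.
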